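# Universal Approximation with Networks Certified on Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Baader et al. (2020) proved that every continuous function is approximated by a ReLU network whose interval analysis is nearly exact on all boxes. We determine how far this theorem extends beyond boxes, and at what cost. We show that (i) a single network can be precise on all convex sets at once, and (ii) for Lipschitz functions of $m\ge2$ variables, precision $\delta$ and any fixed number $D\ge3$ of hidden layers, the optimal worst-case number of neurons is
$$\exp\Big(\Theta\big(\delta^{-\frac{m-1}{2(D-2)}}\big)\Big).$$
The lower bound holds for arbitrary real weights. Polynomial size becomes possible at depth $\Theta(\log(1/\delta)/\log\log(1/\delta))$, whereas three hidden layers suffice for boxes and $\ell_p$ balls.

## 1 Introduction

Interval bound propagation is one of the cheapest ways to certify a neural network (Mirman et al., 2018; Gowal et al., 2018). Baader et al. (2020) showed that its imprecision is no obstacle in principle: for a suitable network $n$, the computed interval $n^\sharp(B)$ is close to the range of the target function on every box $B$.

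The method itself is not restricted to boxes. Only the first layer sees the input region. The range of a first-layer neuron can be computed exactly on an $\ell_p$ ball from the dual norm (Xu et al., 2020), and on a polytope from its vertices (Huang et al., 2019). The theorem of Baader et al., however, reaches such regions only by covering them with boxes, and it leaves the necessary network size open. This raises the question: *can one network be precise on all these regions in a single pass, and how large must it be?*

Throughout, convex sets are nonempty and compact. We call $n$ **$\delta$-precise** for $f$ on a family of sets if every member $K$ satisfies
$$[l+\delta,u-\delta]\subseteq n^\sharp(K)\subseteq[l-\delta,u+\delta],\qquad l=\min f(K),\quad u=\max f(K).\tag{1}$$
Let $S_D(\delta)$ be the least $S$ such that every 1-Lipschitz $f\colon[0,1]^m\to\mathbb R$ has a ReLU network with $D$ hidden layers and at most $S$ neurons that is $\delta$-precise on all convex subsets of the cube.

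**Theorem 1.1 (Interval-Certified Approximation on Convex Sets).** Let $m\ge2$.

1. For every compact $\Gamma\subset\mathbb R^m$, continuous $f\colon\Gamma\to\mathbb R$ and $\delta>0$, some ReLU network with three hidden layers is $\delta$-precise on all convex subsets of $\Gamma$. Two hidden layers do not always suffice.
2. There are $c,C>0$, depending only on $m$, such that for all $D\ge3$ and $0<\delta\le1$,
$$c\,\delta^{-\frac{m-1}{2(D-2)}}-5\;\le\;\log_2S_D(\delta)\;\le\;CD\,\delta^{-\frac{m-1}{2(D-2)}}.$$

Convexity cannot be dropped, because the analysis gives the same result on a set and on its convex hull.

**What the theorem says about depth.** In fixed dimension, ordinary approximation of Lipschitz functions needs only constant depth and size polynomial in $1/\delta$. The same holds for certified approximation on boxes. On convex sets, every fixed depth requires size exponential in a power of $1/\delta$, and each added layer gives a superpolynomial saving. A lower bound of this kind holds even for the polynomial $x_3-x_1x_2$. The table collects the consequences proved in Corollary 4.7 and Theorem 4.8, with each column optimized separately.

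| Input regions | First-layer neurons | Hidden layers for polynomial size |
|---|---|---|
| Boxes | at most $m$ | at most $3$ |
| Euclidean balls | $\Theta(\delta^{-(m-1)/2})$ | at most $3$ |
| Convex sets | $\Theta(\delta^{-(m-1)})$ | $\Theta\big(\log(1/\delta)/\log\log(1/\delta)\big)$ |

**Scope of the result.** The bounds describe the worst case in fixed dimension and do not address training. The lower bounds concern interval analysis, and we make no claim about tighter relaxations.

**Precision on boxes is insufficient.** The network $R(x_1)-R(x_2)$, where $R$ is the ReLU, computes $x_1-x_2$ on $[0,1]^2$, and its analysis is exact on every box. On the diagonal the function vanishes, but the analysis returns $[-1,1]$. The networks of Baader et al. behave similarly. Each of their first-layer neurons reads one coordinate, so the analysis sees only the bounding box of the region.

## 2 Related work

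Interval universal approximation was extended to squashable activations by Wang et al. (2022), who also proved that constructing the network is computationally hard. Hwang et al. (2025) extended it to floating-point arithmetic. Mirman et al. (2021) proved impossibility results for exact interval analysis and for one hidden layer, and Baader et al. (2024) studied exactness under tighter relaxations. These works take boxes as inputs. Mao et al. (2026) allow polytopes, but use multi-neuron relaxations and tailor the network to a given polytope. Optimal rates without certification are due to Yarotsky (2018). We know of no earlier universality theorem or size bound for interval analysis on all convex sets.

**Circuits and communication.** We use the slicing of Baader et al. (2020) and the translation of protocols into formulas due to Karchmer and Wigderson (1990). Ikenmeyer et al. (2023) adapted this translation to three-valued logic, the Boolean counterpart of interval analysis.

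Communication problems on convex sets were studied by Tsitsiklis and Luo (1987), Vempala et al. (2020) and Braverman et al. (2021). In particular, Vempala et al. round messages after an affine normalization, as we do. Chan and Chen (2007) and Assadi et al. (2019) proved pass and round tradeoffs for low-dimensional linear programming, using recursively nested instances.

Our Lemma A.1 follows the strategy of the depth hierarchy for monotone threshold circuits (Yao, 1989; Håstad and Goldmann, 1991). We need real-valued gates, and formulas whose fan-in is linear in the logarithm of the network size, so we give a full proof.

## 3 Background

**Interval analysis on convex sets.** A network with $D$ hidden layers is a map $n=A_{D+1}\circ R\circ A_D\circ\dots\circ R\circ A_1$ with affine $A_j$. Its *size* is the number of hidden neurons. The output is layer $D+1$.

On a set $K$, each pre-activation in layer 1 receives its exact range. All later values are computed by
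$$[a,b]+[a',b']=[a+a',b+b'],\qquad -[a,b]=[-b,-a],$$
$$w[a,b]=[wa,wb]\quad(w\ge0),\qquad R([a,b])=[R(a),R(b)].$$
We write $g^\sharp(K)=[\underline g(K),\overline g(K)]$ for the interval of a value $g$. It contains $g(K)$, grows with $K$, and is exact on points.

A **signed value** is a pre- or post-activation, or the negative of one. A signed pre-activation after layer 1 is a bias plus a nonnegative combination of signed post-activations of the previous layer, one per neuron. A signed post-activation is a nondecreasing function of a signed pre-activation. These same expressions compute lower endpoints from lower endpoints, and upper endpoints from upper endpoints.

**Convex geometry.** Distances are Euclidean, and unspecified constants depend only on $m\ge2$. For an ellipsoid $E$, we write $tE$ for its dilation about its center. We use two classical theorems.

- (Bronshtein, 1976) For $0<\varepsilon\le1$, the convex subsets of the unit ball of $\mathbb R^m$ have an $\varepsilon$-net in the Hausdorff metric with at most $2^{C\varepsilon^{-(m-1)/2}}$ members.
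- (John, 1948) Every convex $Z\subset\mathbb R^m$ with nonempty interior satisfies $E\subseteq Z\subseteq mE$ for some ellipsoid $E$.

## 4 Proving Optimal Interval-Certified Approximation on Convex Sets

Both bounds start from one observation. If $\underline n(K)>\overline n(L)$, then the weight vector of some first-layer neuron strictly separates $K$ from $L$. Otherwise the two first-layer boxes would intersect, and so would the output intervals.

The later layers must in effect locate such a direction. We view this as a conversation between two players holding $K$ and $L$, with one layer per message. We give the construction first and then the lower bound. The longer proofs are in Appendix A.

**Definition 4.1 (separating circuit).** Consider a layered circuit with $h$ alternating levels of OR and AND gates. Its output gate is an OR, and its leaves are labeled by affine functions $\theta$. It *separates* a family $\mathcal A$ of sets from a family $\mathcal B$ if:

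- for each $K\in\mathcal A$, it outputs 1 when exactly the leaves with $\theta\ge1$ on $K$ are set to 1;
- for each $L\in\mathcal B$, it outputs 0 when exactly the leaves with $\theta\le0$ on $L$ are set to 0.

Fix a family $\mathcal K$ of convex subsets of $\Gamma$ that contains all points. Put $\xi_k=\min f+k\delta$ and $N=\lceil(\max f-\min f)/\delta\rceil$. For $0\le k<N$, let
$$\mathcal A_k=\{K\in\mathcal K:\min f(K)\ge\xi_{k+1}\},\qquad\mathcal B_k=\{L\in\mathcal K:\max f(L)\le\xi_k\}.$$

**Lemma 4.2.** Suppose each nonempty $\mathcal A_k$ is separated from $\mathcal B_k$ by a circuit with $h$ levels. Then some network with $h+1$ hidden layers, and one neuron per gate or leaf, is $\delta$-precise on $\mathcal K$.

*Proof.* Give each leaf the value $a=\theta(x)$. Give a gate with inputs $a_i$ the value $\sum_iR(a_i)$ if it is an OR, and $1-\sum_iR(1-a_i)$ if it is an AND. By induction, a node that evaluates to 1 for $K$ has $\underline a(K)\ge1$, and a node that evaluates to 0 for $L$ has $\overline a(L)\le0$.

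The output gate $a$ is an OR, so $\underline a\ge0$ on every set. Hence the interval of $n_k=1-R(1-a)$ always lies in $[0,1]$. It equals $[1,1]$ on $\mathcal A_k$ and $[0,0]$ on $\mathcal B_k$. If $\mathcal A_k$ is empty, take $n_k=0$.

Let $n=\xi_0+\delta\sum_kn_k$. For $K\in\mathcal K$,
$$\underline n(K)\ge\xi_0+\delta\Big\lfloor\frac{l-\xi_0}\delta\Big\rfloor\ge l-\delta,\qquad\overline n(K)\le\xi_0+\delta\Big\lceil\frac{u-\xi_0}\delta\Big\rceil\le u+\delta.$$
On points this gives $|n-f|\le\delta$. The left inclusion in (1) now follows from $n(K)\subseteq n^\sharp(K)$. ∎

We obtain circuits from *protocols*. The holders of $K\in\mathcal A$ and $L\in\mathcal B$ alternately send $h$ messages, starting with the holder of $K$. Each message depends only on the sender's set and the earlier messages. The transcript must determine an affine $\theta$ with $\theta\ge1$ on $K$ and $\theta\le0$ on $L$.

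In the tree of transcripts that occur, place an OR wherever the holder of $K$ speaks and an AND wherever the holder of $L$ speaks. By induction from the leaves, each node evaluates to 1 for every $K$ consistent with it, and to 0 for every $L$ consistent with it. The tree is therefore a separating circuit.

**Lemma 4.3.** Let $0<\rho\le1$ and let $r\ge1$ be an integer. Pairs of convex subsets of $[0,1]^m$ at distance at least $\rho$ have a protocol with $r+1$ messages, each of at most $C\rho^{-(m-1)/(2r)}$ bits.

In the proof, the players maintain an ellipsoid of hyperplanes that almost separate their sets. Each message describes a convex set coarsely, relative to this ellipsoid. The error then shrinks by a factor of about $\rho^{1/r}$.

The next lemma provides the hard instances. It gives well-separated random sets whose order the early layers of a small network can rarely certify.

**Lemma 4.4.** There is $0<c_0<1/3$ such that, for all integers $d\ge0$ and $s\ge1$, there are finitely supported random convex sets $K,L\subseteq[0,1/3]^m$ with these properties.

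1. Every outcome of $K$ is at distance at least $c_0^{d+1}s^{-2d/(m-1)}$ from every outcome of $L$.
2. In every network of size at most $2^{s-4}$, each signed value $g$ of layer $d+1$ has a threshold $t$ with
$$\Pr[\underline g(K)>t]\le\tfrac18,\qquad\Pr[\overline g(L)<t]\le2^{-s}.\tag{2}$$

Convexity of the ReLU lets us control one more layer without enlarging the instance. This step is needed for the exponents to match.

**Lemma 4.5.** Let $\Gamma=[0,1]^m$, and consider a network of size at most $2^{s-4}$. Suppose random sets $K,L\subseteq\Gamma$ satisfy (2) for all signed values of layer $d+1$. If $h=R(a)$ is a post-activation in layer $d+2$ and $W$ is the length of $h^\sharp(\Gamma)$, then
$$\mathbb E\,\underline h(K)-\mathbb E\,\overline h(L)\le\tfrac3{16}W.$$

*Proof.* Write $a=b+\sum_jw_jg_j$ with $w_j\ge0$ and signed values $g_j$ of layer $d+1$. Let $t_j$ be their thresholds. Moving $t_j$ to the nearest point of $g_j^\sharp(\Gamma)$ preserves (2). So we may assume $t_j\in g_j^\sharp(\Gamma)$, and then $T=b+\sum_jw_jt_j$ lies in $a^\sharp(\Gamma)$.

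Put $U=\overline a(\Gamma)$. We have $\underline a(K)\le T+Y$, where
$$Y=\sum_jw_j\big(\overline{g_j}(\Gamma)-t_j\big)\,\mathbf 1\big[\underline{g_j}(K)>t_j\big]\in[0,U-T],\qquad\mathbb EY\le\frac{U-T}8.$$
Since $R$ is convex and nondecreasing,
$$\mathbb E\,\underline h(K)\le R(T)+\frac{R(U)-R(T)}8\le R(T)+\frac W8.$$
By a union bound, $\overline a(L)\ge T$ with probability at least $15/16$. Hence $\mathbb E\,\overline h(L)\ge R(T)-W/16$. ∎

**Theorem 4.6.** Let $d\ge0$ and $s\ge1$ be integers with $0<10\delta\le c_0^{d+1}s^{-2d/(m-1)}$. There is a 1-Lipschitz $f$ on $\Gamma=[0,1]^m$ such that every network with $d+2$ hidden layers that is $\delta$-precise on convex sets has size greater than $2^{s-4}$.

*Proof.* Take $K,L$ from Lemma 4.4, and let $K',L'$ be their translates into $[2/3,1]^m$. A translation only changes first-layer biases, so the translates satisfy (2) as well.

Let $P$ be the union of all outcomes of $K$ and $L'$, and set
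$$f(x)=\max\{-5\delta,\ 5\delta-\operatorname{dist}(x,P)\}.$$
Then $f=5\delta$ on $K$ and $L'$, while $f=-5\delta$ on $L$ and $K'$.

Suppose $n=b+\sum_jv_jh_j$ is $\delta$-precise and has size at most $2^{s-4}$, where the $h_j$ form its last hidden layer. Let $W_j$ be the length of $h_j^\sharp(\Gamma)$, and put
$$W_+=\sum_{v_j>0}v_jW_j,\qquad W_-=\sum_{v_j<0}|v_j|W_j.$$
Precision on $\Gamma$ itself gives $W_++W_-\le12\delta$.

Apply Lemma 4.5 to the terms with $v_j>0$, and bound every other term by its full length. This gives
$$8\delta\le\mathbb E\,\underline n(K)-\mathbb E\,\overline n(L)\le\tfrac3{16}W_++W_-.$$
The same argument for $-n$ and $K',L'$ gives $8\delta\le W_++\frac3{16}W_-$. Adding the two yields $16\delta\le\frac{19}{16}\cdot12\delta<15\delta$, a contradiction. ∎

*Proof of Theorem 1.1.* After scaling, $\Gamma\subseteq[0,1]^m$. By uniform continuity, there is $0<\rho\le1$ such that members of $\mathcal A_k$ and $\mathcal B_k$ are at distance at least $\rho$. Lemmas 4.2 and 4.3 with $r=1$ give a network with three hidden layers.

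For 1-Lipschitz $f$, take $\rho=\delta$ and $r=D-2$. The logarithm of the size is at most $\log_2N+O(r\delta^{-(m-1)/(2r)})$. The first term is absorbed by the second, because $N=O(1/\delta)$ and $\ln(1/\delta)\le2r\delta^{-1/(2r)}$.

For the lower bound, put $d=D-2$, $c=(c_0^2/10)^{(m-1)/2}$ and $s=\lfloor c\,\delta^{-(m-1)/(2d)}\rfloor$. If $s=0$, the claim is trivial. Otherwise Theorem 4.6 applies and gives $\log_2S_D(\delta)>s-4$.

For $d=0$, the sets constructed in Lemma 4.4 do not depend on $s$. So for $\delta\le c_0/10$, one function defeats networks with two hidden layers of every size. This also covers one hidden layer, by inserting an identity layer. ∎

**Corollary 4.7 (depth needed for polynomial size).** As $\delta\to0$, we have $S_D(\delta)\le\delta^{-O(1)}$ for some $D=O(\log(1/\delta)/\log\log(1/\delta))$. Conversely, for each fixed $A$, the bound $S_D(\delta)\le\delta^{-A}$ forces
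$$D\ge\Big(\frac{m-1}2-o(1)\Big)\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

*Proof.* The converse follows by taking logarithms in the lower bound of Theorem 1.1.

For the construction, take $r=\lceil\log_2(1/\delta)\rceil$ in Lemma 4.3. The resulting trees have fan-in at most a constant $b\ge2$, and hence polynomial size. Cut them into pieces of height $\lfloor\log_b\log_2(1/\delta)\rfloor$, the last pieces possibly being shorter. Each piece is a monotone function of at most $\log_2(1/\delta)$ inputs, so it equals an OR of at most $1/\delta$ ANDs. Replace every piece in this way and apply Lemma 4.2. ∎

**Theorem 4.8 (a fixed hard function, balls, and the first layer).**

1. For $f=x_3-x_1x_2$ on $[0,1]^3$, every network with $D$ hidden layers that is $\delta$-precise on convex sets has size at least $2^{c\delta^{-1/(2D)}-5}$, for an absolute constant $c>0$.
2. On boxes, and on $\ell_p$ balls for any fixed $p\in[1,\infty]$, three hidden layers and size $\delta^{-O(1)}$ suffice for all 1-Lipschitz functions on the cube.
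3. With unrestricted depth and size, the worst-case number of first-layer neurons for these functions is $\Theta(\delta^{-(m-1)})$ on convex sets and $\Theta(\delta^{-(m-1)/2})$ on Euclidean balls. On boxes, $m$ suffice.

## 5 Conclusion

Interval universal approximation extends from boxes to all convex sets. For Lipschitz functions, we determined the logarithm of the required size up to a constant factor, in every fixed dimension $m\ge2$ and at every fixed depth $D\ge3$. Unlike for boxes, polynomial size requires depth that grows with the precision. The optimal degree of the polynomial at unrestricted depth remains open.

## Appendix A. Proofs for Interval-Certified Approximation on Convex Sets

### Proof of Lemma 4.3

Let $B$ be the unit ball of $\mathbb R^m$, and set
$$\tau_0=4m^2,\qquad\gamma=\Big(\frac{\rho}{4\tau_0}\Big)^{1/r},\qquad\tau_j=\gamma^j\tau_0,\qquad\varepsilon=\frac\gamma{6m}.$$

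*Rounding.* Fix an $\varepsilon/2$-net of the convex subsets of $3mB$. For such a set $X$, choose a net member $\tilde X$ within distance $\varepsilon/2$, and put
$$X^\circ=\{p:p+\tfrac\varepsilon2B\subseteq\tilde X\},\qquad\emptyset^\circ=\emptyset.$$
The set $X^\circ$ is convex or empty. Comparing support functions shows that $X^\circ\subseteq X$, and that $p+\varepsilon B\subseteq X$ implies $p\in X^\circ$. So rounding reduces the radius of any inscribed ball by at most $\varepsilon$. By Bronshtein's theorem, naming $X^\circ$ takes $O(\gamma^{-(m-1)/2})=O(\rho^{-(m-1)/(2r)})$ bits.

*Charts.* Choose a coordinate $i$ and a sign. For $\zeta=(v,b)\in\mathbb R^{m-1}\times\mathbb R$, let $\theta_\zeta(x)=\pm x_i+v\cdot x_{-i}+b$, where $x_{-i}$ omits coordinate $i$. Define
$$P_\tau=\{\zeta:\theta_\zeta\ge\tfrac\rho2-\tau\text{ on }K\},\qquad Q_\tau=\{\zeta:\theta_\zeta\le-\tfrac\rho2+\tau\text{ on }L\}.$$
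Take the hyperplane bisecting a shortest segment between $K$ and $L$, and scale its normal to have maximum norm 1. In one of the $2m$ charts, this gives a point $\zeta^*\in P_0\cap Q_0$ with $\|\zeta^*\|\le2m$. Call that chart *good*. The players do not know which chart is good, so they run all charts in parallel.

*The protocol.* Start with $E_0=2mB$, which lies in $P_{\tau_0}\cap Q_{\tau_0}$. In step $j=0,\dots,r-1$, use agreed affine coordinates in which the current ellipsoid $E_j$ is $B$. Of the sets $P_{\tau_{j+1}}$ and $Q_{\tau_{j+1}}$, let $X$ be the one known to the current speaker and $Y$ the other.

1. The speaker sends $X'=(X\cap3mB)^\circ$.
2. The other player replies with $Z=(X'\cap Y)^\circ$.
3. If $Z$ has empty interior, the chart is abandoned. Otherwise both players take an agreed ellipsoid with $E_{j+1}\subseteq Z\subseteq mE_{j+1}$.

The replying player is the speaker of the next step, and combines the two transmissions into one message. There are thus $r+1$ messages of the required length.

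In every surviving chart, $E_j\subseteq P_{\tau_j}\cap Q_{\tau_j}$ by construction. Let $\zeta$ be the center of $E_r$ in the first surviving chart. Since $\tau_r=\rho/4$, the function $4\theta_\zeta/\rho$ is a valid output.

*The good chart survives.* We show by induction that it survives with $\zeta^*\in3mE_j$. This holds for $j=0$. Work in the coordinates of step $j$. The constraints are affine in $(\zeta,\tau)$, so for $0<\mu\le\gamma$,
$$(1-\mu)\zeta^*+\mu B\subseteq X\cap Y\cap3mB.$$
Taking $\mu=\gamma$ shows that $Z$ contains a ball of radius $\gamma-2\varepsilon\ge\gamma/2$. Hence the chart survives. By central symmetry, $mE_{j+1}$ also contains the ball of radius $\gamma/2$ about its own center.

Taking $\mu=2\varepsilon$ shows that $Z$ contains the point $(1-2\varepsilon)\zeta^*$. This point is within distance $2\varepsilon\cdot3m=\gamma$ of $\zeta^*$. Therefore $\zeta^*\in(m+2m)E_{j+1}$. ∎

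### Proof of Lemma 4.4

We first prove a Boolean version of (2), then transfer it to interval analysis, and finally construct the convex sets.

Put $M=96s$. Let $F_0$ be the OR of eight variables. Obtain $F_{d+1}$ by taking the AND of $M$ copies of $F_d$ on disjoint variables, and then exchanging AND and OR throughout.

For any such formula, define two random assignments by descending from the root.

- For $\alpha$, enter every child of an AND and one uniformly random child of an OR. Set the leaves reached to 1 and all others to 0.
- For $\beta$, enter every child of an OR and one uniformly random child of an AND. Set the leaves reached to 0 and all others to 1.

All choices are independent. Two leaves reached by $\alpha$ have an AND as their lowest common ancestor, and two reached by $\beta$ have an OR. For every pair of outcomes, exactly one *common leaf* $i$ has $\alpha_i=1$ and $\beta_i=0$.

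Let $\mathcal G_0$ consist of the nondecreasing real functions of at most one Boolean variable. Let $\mathcal G_{d+1}$ consist of the functions $\sigma(\sum_jw_jg_j)$ with $\sigma$ nondecreasing, $w_j\ge0$, and at most $2^{s-4}$ terms $g_j\in\mathcal G_d$. Each class is closed under fixing variables and under the duality $G(\cdot)\mapsto-G(\mathbf 1-\cdot)$.

**Lemma A.1.** For the assignments of $F_d$, every $G\in\mathcal G_d$ has a threshold $t$ with $\Pr[G(\alpha)>t]\le1/8$ and $\Pr[G(\beta)<t]\le2^{-s}$.

*Proof.* For $d=0$, take $t=G(\mathbf 0)$.

For the step, duality exchanges the two probabilities, and applying $\sigma$ to both $G$ and $t$ increases neither. So it suffices to consider $G=\sum_jw_jg_j$ on the AND of $M$ copies of $F_d$, and to find $t$ with
$$\Pr[G(\alpha)>t]\le2^{-s},\qquad\Pr[G(\beta)<t]\le\tfrac18.$$
Here $\alpha$ consists of independent blocks $\alpha^1,\dots,\alpha^M$, while $\beta$ equals 1 outside one uniformly random block.

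Let $g_{ji}$ be $g_j$ with all blocks except block $i$ fixed to 1, and let $t_{ji}$ be its threshold. Let $\tau_j$ be the $s$-th smallest of $t_{j1},\dots,t_{jM}$. Put
$$\Delta_{ji}=R(\tau_j-t_{ji}),\qquad\Lambda_i=\sum_jw_j\Delta_{ji},\qquad T=\sum_jw_j\tau_j.$$
For each $j$, fewer than $s$ of the $\Delta_{ji}$ are nonzero. Let $\Lambda$ be the $6s$-th largest of the $\Lambda_i$, and take $t=T-\Lambda$.

*The assignment $\beta$.* Its random block $i$ has $\Lambda_i>\Lambda$ with probability at most $6s/M=1/16$. Given $i$, all inequalities $g_j(\beta)\ge t_{ji}$ hold except with probability $2^{s-4}2^{-s}=1/16$. When they hold, $G(\beta)\ge T-\Lambda_i$. This proves the second bound.

*The assignment $\alpha$.* Let $e_{ji}$ be the indicator of $g_{ji}(\alpha^i)\le t_{ji}$. By monotonicity, $e_{ji}=1$ implies $g_j(\alpha)\le t_{ji}$. The blocks are independent, so $g_j(\alpha)\le\tau_j$ holds for all $j$ except with probability $2^{s-4}8^{-s}\le4^{-s}$. In that case,
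$$\tau_j-g_j(\alpha)\ge\max_i\Delta_{ji}e_{ji}\ge\frac1s\sum_i\Delta_{ji}e_{ji}.$$
Summing with the weights $w_j$ gives
$$T-G(\alpha)\ge\frac1s\sum_iY_i,\qquad Y_i=\sum_jw_j\Delta_{ji}e_{ji}.$$

Unconditionally, the $Y_i$ are independent, lie in $[0,\Lambda_i]$, and satisfy $\mathbb E[\Lambda_i-Y_i]\le\Lambda_i/8$. By Markov's inequality, $Y_i<\Lambda_i/2$ has probability at most $1/4$.

Fix $6s$ indices with $\Lambda_i\ge\Lambda$. The probability that at least $4s$ of them have $Y_i<\Lambda_i/2$ is at most $2^{6s}4^{-4s}=4^{-s}$. Otherwise $\sum_iY_i\ge s\Lambda$. Thus $G(\alpha)\le t$ except with probability $2\cdot4^{-s}\le2^{-s}$. ∎

**Definition A.2 (realization).** Convex sets $K_\alpha$ and $L_\beta$, indexed by the outcomes of $\alpha$ and $\beta$, *realize* $F_d$ if for every $w\in\mathbb R^m$ there is a leaf $i$ such that, for all outcomes,
$$\min_{x\in K_\alpha}w\cdot x>\max_{x\in L_\beta}w\cdot x\quad\Longrightarrow\quad\alpha_i=1\text{ and }\beta_i=0.$$

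**Lemma A.3.** Every realization of $F_d$ has property 2 of Lemma 4.4.

*Proof.* By Lemma A.1, it suffices to find, for each signed value $g$ of layer $j+1$, a function $G\in\mathcal G_j$ such that for all outcomes
$$\underline g(K_\alpha)\le G(\alpha),\qquad G(\beta)\le\overline g(L_\beta).\tag{3}$$
For a signed pre-activation in layer 1, let $i$ be the leaf assigned to its weight vector. Define a function of variable $i$ by
$$G(1)=\max_\alpha\underline g(K_\alpha),\qquad G(0)=\min\Big\{G(1),\ \min_\beta\overline g(L_\beta)\Big\}.$$
The first inequality in (3) is immediate when $\alpha_i=1$, and the second when $\beta_i=0$. The other two cases follow because $\underline g(K_\alpha)\le\overline g(L_\beta)$ whenever $\alpha_i=0$ or $\beta_i=1$.

All further signed values arise through biases, nonnegative combinations and nondecreasing functions. Applying the same operations to the functions $G$ preserves (3). ∎

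**Lemma A.4.** Let $k=m-1$. There is $0<\kappa\le1/8$, depending only on $k$, with the following property. Put $\omega=\kappa^{d+1}(8M^d)^{-1/k}$. Each leaf $i$ of $F_d$ can be given an affine function $\varphi_i(y)=v_i\cdot y+b_i$ and a ball $B_i$ of radius $\omega$ inside the unit ball of $\mathbb R^k$, such that:

1. $\|v_i\|\le1$, $|b_i|\le1$, and $\|v_i-v_j\|\ge\omega$ for $i\ne j$;
2. on $B_i$, we have $\varphi_i\ge\varphi_j$ if the lowest common ancestor of $i$ and $j$ is an AND, and $\varphi_i\le\varphi_j$ if it is an OR.

*Proof.* We work upward from the leaves. A single leaf receives $\varphi=0$ and the unit ball.

At a gate with $q$ children, put $\varepsilon=\kappa q^{-1/k}$. For small enough $\kappa$, a grid provides points $c_1,\dots,c_q$ of norm at most $1/2$ at mutual distance at least $8\varepsilon$. For a leaf below child $a$, replace its ball $B$ by $\{c_a+\varepsilon y:y\in B\}$, and replace its function $\varphi$ by
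$$\pm\Big(c_a\cdot y-\frac{\|c_a\|^2}2\Big)+\varepsilon^2\varphi\Big(\frac{y-c_a}\varepsilon\Big).\tag{4}$$
The sign is $+$ at an AND and $-$ at an OR.

The new gradient is $\pm c_a+\varepsilon v$, and the new constant term has absolute value at most $1/8+\varepsilon/2+\varepsilon^2$. Within one child, radii and gradient gaps are multiplied by $\varepsilon$, and property 2 is preserved. Gradients from different children differ by at least $6\varepsilon$. This gives property 1.

It remains to compare leaves below different children $a$ and $a'$. Let $\Delta=\|c_a-c_{a'}\|\ge8\varepsilon$ and $\|y-c_a\|\le\varepsilon$. The first parenthesis in (4) is larger for $a$ than for $a'$ by at least $\Delta^2/2-\varepsilon\Delta$. The two remaining terms have total absolute value at most $\varepsilon\Delta+4\varepsilon^2$. Since $\Delta^2/2>2\varepsilon\Delta+4\varepsilon^2$, property 2 follows. ∎

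We now complete the proof of Lemma 4.4. Let $y_i$ be the center of $B_i$, put $\eta=\omega^2/4$, and define subsets of $\mathbb R^k\times\mathbb R$ by
$$K_\alpha=\operatorname{conv}\{(y,\varphi_i(y)+\eta):\alpha_i=1,\ y\in B_i\},$$
$$L_\beta=\operatorname{conv}\{(y_i,\varphi_i(y_i)-\eta):\beta_i=0\}.$$
Let $i$ be the common leaf of $\alpha$ and $\beta$. By Lemma A.4, $K_\alpha$ lies on or above the graph of $\varphi_i+\eta$, and $L_\beta$ lies on or below the graph of $\varphi_i-\eta$. Their distance is therefore at least $\eta$.

Suppose $w=(w',w_m)$ separates them as in Definition A.2. Then
$$(w'+w_mv_i)\cdot(y-y_i)+2\eta w_m>0\qquad\text{for all }y\in B_i.$$
Hence $w_m>0$ and $\|w'/w_m+v_i\|<2\eta/\omega=\omega/2$. For a given $w$, at most one leaf satisfies this. So the sets realize $F_d$.

All the sets lie in $[-3,3]^m$. Scale them by $1/18$ and translate them into $[0,1/3]^m$, which preserves realization. Lemma A.3 gives property 2. The distances are at least $\omega^2/72$, which gives property 1 with $c_0=\kappa^2/96^2$. ∎

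### Proof of Theorem 4.8

*Part 1.* The formula $F_D$ has $Q=8(96s)^D$ leaves. Number them from left to right. Let $\pi(i)$ be the position of leaf $i$ after reversing the order of the children of every OR. Put
$$p_i=\frac{i-1/2}Q,\qquad q_i=\frac{\pi(i)-1/2}Q,\qquad\omega=\frac1{2Q},\qquad\eta=\frac{\omega^2}2.$$
Define subsets of $[0,1]^3$ by
$$K_\alpha=\operatorname{conv}\{(p,q_i,pq_i+\eta):\alpha_i=1,\ |p-p_i|\le\omega\},$$
$$L_\beta=\operatorname{conv}\{(p_i,q_i,p_iq_i-\eta):\beta_i=0\}.$$

Any two generating points of $K_\alpha$ satisfy $(p-p')(q-q')\ge0$. So their first two coordinates have nonnegative covariance under every convex combination. The value of $f$ at that combination is $\eta$ plus this covariance. Thus $f\ge\eta$ on $K_\alpha$, and likewise $f\le-\eta$ on $L_\beta$.

As above, a separating vector has $w_3>0$ and $|w_1/w_3+q_i|<2\eta/\omega=\omega$ at the common leaf $i$. This determines $i$, so the sets realize $F_D$.

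Suppose the size is at most $2^{s-4}$. Lemma A.3, applied to the output, gives outcomes with $\underline n(K_\alpha)\le\overline n(L_\beta)$. Precision then forces $\delta\ge\eta=(96s)^{-2D}/512$. This fails for $s=\lfloor c\delta^{-1/(2D)}\rfloor$ with $c=1/(96\cdot23)$, unless $s=0$, in which case the claim is trivial.

*Part 2.* Rounding corners, or centers and radii, splits the family into $\delta^{-O(1)}$ classes of Hausdorff diameter at most $\delta/3$. Each player names their class. For each pair of classes that occurs, fix representatives at distance at least $\delta$. Their bisecting hyperplane separates all members of the two classes with margin $\delta/6$. Lemma 4.2 applies with $h=2$.

*Part 3, upper bounds.* For sets at distance at least $\delta$, let $e$ be the unit direction of a shortest connecting segment. A unit vector $w$ separates the sets with gap at least $\delta/2$ whenever $\|w-e\|\le\delta/(2\sqrt m)$. For Euclidean balls, $\|w-e\|^2\le\delta/\sqrt m$ suffices. Choose a corresponding net of directions, of size $O(\delta^{-(m-1)})$ or $O(\delta^{-(m-1)/2})$ respectively.

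The holder of $K$ sends $\min_Kw\cdot x$ for every $w$ in the net, rounded down to a multiple of $\delta/4$. The other player names a direction with remaining gap at least $\delta/4$. Every leaf then depends on a single $w\cdot x$. So we can prepend a layer of neurons $R(w\cdot x+\sqrt m)$, one per direction, without changing any interval. For boxes, prepend the $m$ neurons $R(x_i)$ instead.

*Part 3, lower bounds.* We use the observation at the start of Section 4. Rescaling domains and functions affects only constants.

For balls, take $f(x)=\|x\|$. For a unit vector $e$, consider the unit balls centered at $(2+3\delta)e$ and at $0$. Precision forces a first-layer direction to separate them, and a separating unit vector lies within $\sqrt{3\delta}$ of $e$. Serving all $e$ takes $\Omega(\delta^{-(m-1)/2})$ directions.

For convex sets and $m=2k+2$, take $f(y,y',t,z)=(z-y\cdot y')/t$, with $y,y'\in[-1,1]^k$, $t\in[1,2]$ and $|z|\le k+5$. For $(p,q,\lambda)\in[-\frac12,\frac12]^{2k+1}$, let
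$$K=\{y'=q,\ z=y\cdot q+(\lambda+2\delta)t\},\qquad L=\{y=p,\ z=p\cdot y'+(\lambda-2\delta)t\}.$$
These sets are convex, with $f=\lambda+2\delta$ on $K$ and $f=\lambda-2\delta$ on $L$. So a signed first-layer weight vector $w$ separates them. It satisfies
$$(w_y+w_zq)\cdot a-(w_{y'}+w_zp)\cdot b+(w_t+w_z\lambda)(t-t')+2\delta w_z(t+t')>0$$
for all $a,b\in[-\frac12,\frac12]^k$ and $t,t'\in[1,2]$. Hence $w_z>0$, and $w/w_z$ is within $16\delta$ of $(-q,-p,-\lambda,1)$ in every coordinate. Serving all parameters takes $\Omega(\delta^{-(m-1)})$ directions.

For $m=2k+1$, drop the coordinate $t$ by setting $t=t'=1$ and $\lambda=0$. The same argument applies. ∎
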